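# A SHORT PROOF OF HROUDA'S CLUSTER-POINT THEOREM FOR TWO MINIMAX-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

## 1. THE EXTREMUM PROBLEMS

Consider finitely many equations

$$h_i(x)=0,\qquad i\in I=K\cup L,\quad x\in E_n, \tag{1.1}$$

where $K$ and $L$ are disjoint, all $h_i$ are continuously differentiable, and those with $i\in L$ are affine and non-constant. Put

$$\alpha(x)=\max_{i\in I}h_i(x),\qquad \beta(x)=\max_{i\in I}|h_i(x)|,\qquad \Omega=\{x\mid h_i(x)\ge 0,\ i\in I\}.$$

Hrouda [1] looks for a root of (1.1) through one of two problems:

**A.** minimize $\alpha$ on $\Omega$;

**B.** minimize $\beta$ on $E_n$.

To each he adapts Zoutendijk's method of feasible directions [2]. His main result [1, Theorem 1] states that an infinite run of method A which enters a bounded level set has a stationary cluster point. We give a shorter proof under the same hypotheses. It uses no lemma and no result from the literature beyond elementary calculus.

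The difficulty in theorems of this kind is that the steps may become too short. In [1] this is handled by constructing a limit direction, proving a descent lemma at the limit point, and carrying a step of fixed length back to the iterates. The general schemes of Zangwill [3] and Polak [4] leave comparable work to their user, who must verify that the iteration map is closed or that the decrease is locally uniform. Recent analyses of other feasible-direction methods also pass through uniform estimates near a non-stationary point [5, Lemma 7], [6, Lemmas B.1, B.2].

We need neither a limit direction nor a uniform decrease. Near a cluster point $\bar x$, the value $\alpha(x^k)$ exceeds its limit by only $O(\|x^k-\bar x\|)$. A trial step of length about $\|x^k-\bar x\|^{1/2}$ in a good direction is therefore long enough to fall *below the limit*. It is also short enough to be controlled by one first-order expansion at $\bar x$.

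## 2. METHOD OF A-DIRECTIONS

**2.1. Definitions.** The notions in 2.1 and 2.2 are those of [1]. For $x\in\Omega$ and $0\le\delta<\frac12$ let

$$I_+(x,\delta)=\{i\mid h_i(x)\ge(1-\delta)\alpha(x)\},\qquad I_0(x,\delta)=\{i\mid h_i(x)\le\delta\alpha(x)\},$$

and write $K_0=K\cap I_0$, $L_0=L\cap I_0$. Let $A(x,\delta)$ consist of the vectors $s$ with

$$\nabla h_i(x)^{\mathrm T}s\ \begin{cases}<0,& i\in I_+(x,\delta),\\ >0,& i\in K_0(x,\delta),\\ \ge0,& i\in L_0(x,\delta).\end{cases} \tag{2.1}$$

The argument $\delta$ is omitted when it is zero.

**Definition.** *The elements of $A(x)$ are the A-directions of $x$. A point of $\Omega$ which has none is A-stationary.*

The lengths of directions are restricted by *normalization sets* $N(x,\delta)\ni0$. Whenever $A(x,\delta)\neq\emptyset$, the set $N(x,\delta)$ is closed and

$$\{s\in A(x,\delta)\mid \|s\|\le\omega_1\}\subset N(x,\delta)\subset\{s\mid\|s\|\le\omega_2\}, \tag{2.2}$$

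with fixed constants $0<\omega_1\le\omega_2$. This restates Definition 3 of [1]. Neither convexity nor continuous dependence on $(x,\delta)$ is assumed.

**2.2. Algorithm.** The auxiliary problem $\Pi(x,\delta)$ is to maximize $\sigma$ over the pairs $(s,\sigma)$ with $s\in N(x,\delta)$ and

$$\begin{aligned}
\nabla h_i(x)^{\mathrm T}s+\|\nabla h_i(x)\|\,\sigma&\le0, && i\in I_+(x,\delta),\\
-\nabla h_i(x)^{\mathrm T}s+\|\nabla h_i(x)\|\,\sigma&\le0, && i\in K_0(x,\delta),\\
-\nabla h_i(x)^{\mathrm T}s&\le0, && i\in L_0(x,\delta).
\end{aligned} \tag{2.3}$$

It is solved only when none of the gradients in (2.3) vanishes. Its maximum is then zero if $A(x,\delta)=\emptyset$. Otherwise the maximum is positive by (2.2), and it is attained by compactness.

Fix $\varepsilon>0$, $x^0\in\Omega$ and $0<\delta_0<\frac12$. Iteration $k$ has three parts.

*Direction.* Compute an optimal pair $(s^*,\sigma^*)$ of $\Pi(x^k,\delta_k)$, and put $s^{k+1}=s^*$ if $\sigma^*>0$. This vector is non-zero, since $I_+$ is never empty. If $\sigma^*=0$ or a gradient vanishes, obtain $s^{k+1}$ in the same way from $\Pi(x^k,0)$. If that fails too, stop: $x^k$ is A-stationary.

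*Tolerance.* Put $\delta_{k+1}=\delta_k$ if $\Pi(x^k,\delta_k)$ was solved and its computed solution satisfies

$$\sigma^*>\delta_k\|s^*\|. \tag{2.4}$$

In every other case put $\delta_{k+1}=\delta_k/2$, and call the iteration a *halving*.

*Step.* Choose $x^{k+1}$ in

$$R_k=\Omega\cap\{x^k+\lambda s^{k+1}\mid\lambda\ge0\}$$

with $\alpha(x^{k+1})\le\alpha(x^k)-\varepsilon$. If there is no such point, let $x^{k+1}$ minimize $\alpha$ on $R_k$.

**2.3. Convergence.** Assume that the algorithm generates an infinite sequence $\{x^k\}$.

**Theorem 1** (Hrouda). *Suppose that for some $\varrho>0$ the set $\Omega_\varrho=\{x\in\Omega\mid\alpha(x)\le\varrho\}$ is bounded and contains an iterate. Then some cluster point of $\{x^k\}$ is A-stationary.*

**Proof.** The values $\alpha(x^k)\ge0$ do not increase; let $a$ be their limit. The iterates eventually stay in the compact set $\Omega_\varrho$. Hence every subsequence has a cluster point $\bar x$, and $\bar x\in\Omega$, $\alpha(\bar x)=a$. Suppose that no cluster point is A-stationary. Once a subsequence has been chosen, all limits and the words "for large $k$" refer to it.

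**1.** *There are only finitely many halvings.* Otherwise $\delta_k\to0$, and $x^k\to\bar x$ along some sequence of halvings. Take $s\in A(\bar x)$ with $\|s\|=\omega_1$. Since $\delta_k\to0$, continuity gives, for large $k$,

$$I_+(x^k,\delta_k)\subset I_+(\bar x),\qquad I_0(x^k,\delta_k)\subset I_0(\bar x).$$

Insert the pair $(s,\,2\omega_2\delta_k)$ into (2.3) at $(x^k,\delta_k)$. The left sides in the first two lines tend to negative limits, and those in the third are constant and non-positive. So for large $k$ we have $s\in A(x^k,\delta_k)$, no gradient in (2.3) vanishes, and by (2.2) the pair is feasible for $\Pi(x^k,\delta_k)$. Then

$$\sigma^*\ge2\omega_2\delta_k>\delta_k\|s^*\|,$$

and iteration $k$ is not a halving, contrary to its choice.

**2.** *A trial point falls below the level $a$.* By part 1, for large $k$ the tolerance has a constant value $\delta>0$ and (2.4) holds with $s^*=s^{k+1}$. Choose any convergent subsequence $x^k\to\bar x$. Since (2.1) is solvable at $\bar x$, the gradients $\nabla h_i(\bar x)$ with $i\in I_+(\bar x)\cup K_0(\bar x)$ are non-zero. For the same reason $a>0$, because $a=0$ would give $I_+(\bar x)=I_0(\bar x)=I$. As $\delta a>0$, continuity now gives, for large $k$,

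$$I_+(\bar x)\subset I_+(x^k,\delta),\qquad I_0(\bar x)\subset I_0(x^k,\delta). \tag{2.5}$$

Put

$$u^k=\frac{s^{k+1}}{\|s^{k+1}\|},\qquad t_k=\|x^k-\bar x\|^{1/2}+\frac1k,\qquad y^k=x^k+t_ku^k.$$

Then $t_k\to0$ and $y^k=\bar x+t_ku^k+O(t_k^2)$. Expanding $h_i$ at $\bar x$ and using $\nabla h_i(x^k)\to\nabla h_i(\bar x)$, we get

$$h_i(y^k)=h_i(\bar x)+t_k\left[\nabla h_i(x^k)^{\mathrm T}u^k+o(1)\right].$$

Together with (2.3)–(2.5) this yields, for large $k$,

$$\begin{aligned}
h_i(y^k)&\le a-t_k\left[\delta\|\nabla h_i(\bar x)\|+o(1)\right]<a, && i\in I_+(\bar x),\\
h_i(y^k)&\ge t_k\left[\delta\|\nabla h_i(\bar x)\|+o(1)\right]>0, && i\in K_0(\bar x).
\end{aligned} \tag{2.6}$$

For $i\in L_0(\bar x)$ the function $h_i$ is affine, so (2.3) and (2.5) give $h_i(y^k)\ge h_i(x^k)\ge0$. Each of the remaining inequalities of the system

$$0\le h_i(y^k)<a,\qquad i\in I,$$

holds strictly at $\bar x$, hence at $y^k$ for large $k$. Thus

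$$y^k\in R_k,\qquad \alpha(y^k)<a\le\alpha(x^{k+1}).$$

But $\alpha(x^k)-\alpha(x^{k+1})<\varepsilon$ for large $k$, so $x^{k+1}$ minimizes $\alpha$ on $R_k$. This contradiction proves the theorem. ∎

**Remark.** The proof also covers the variant in [1, Remark 6], where constants $\theta_i>0$ replace the gradient norms in (2.3) and a constant $\varkappa>0$ replaces $\|s^*\|$ in (2.4). In part 1 use the pair $(s,2\varkappa\delta_k)$. In part 2, $\sigma^*>0$ implies $s^*\in A(x^k,\delta)$, so $\|s^*\|\le\omega_2$ by (2.2). Hence (2.6) holds with $\theta_i\varkappa/\omega_2$ in place of $\|\nabla h_i(\bar x)\|$.

## 3. METHOD OF B-DIRECTIONS

Hrouda's second method results from Sections 2.1 and 2.2 by three substitutions:

- the family $\{h_i\}$ is replaced by the doubled family $\{h_i,-h_i\}$, whose maximum is $\beta$;
- the set $\Omega$ is replaced by $E_n$;
- the sets $I_0$ are taken to be empty.

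Thus $x$ is *B-stationary* if no vector $s$ satisfies $\nabla g(x)^{\mathrm T}s<0$ for all members $g$ of the doubled family with $g(x)=\beta(x)$. The next statement is Theorem 3 of [1], whose proof is not written out there.

**Theorem 2** (Hrouda). *Let the method of B-directions generate an infinite sequence $\{x^k\}$. Suppose that for some $\varrho>0$ the set $\{x\mid\beta(x)\le\varrho\}$ is bounded and contains an iterate. Then some cluster point of $\{x^k\}$ is B-stationary.*

**Proof.** The function $\beta$ is non-negative. It is positive at every point which is not B-stationary, because at a root both $h_i$ and $-h_i$ attain the maximum. With these two observations, the proof of Theorem 1 applies to the doubled family once all statements about $I_0$, $K_0$, $L_0$ and the lower bounds $0\le h_i(y^k)$ are deleted. ∎

## 4. CONCLUSION

The distinction between finitely and infinitely many halvings, and the two comparisons of index sets, are taken from [1], which builds on [2]. Part 1 of our proof is a shortened form of Hrouda's first case: one explicit feasible pair passes the test (2.4) directly.

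Part 2 replaces his second case by a different argument. Its ingredients have precedents in other settings. Trial steps tending to zero appear in the usual analysis of Armijo's rule [7, Section 1.2]. Scales which vanish more slowly than the distance to the limit, square roots in particular, are used in [8] to identify active constraints. We do not know of an earlier use of the trial point $y^k$ for a theorem of the present type.

The following components of the proof in [1] are no longer needed:

a) the descent lemma and its mean-value argument (Lemma 1);

b) the characterization of stationary points by an extremum problem (Lemma 2);

c) the lower bound on the length of optimal directions (Remark 4) and the boundedness of the optimal values (Remark 5);

d) the convergent subsequences of directions and of optimal values, and the passage to the limit in the auxiliary problem;

e) the transfer of a fixed step from the limit point back to the iterates.

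In what remains, the optimality of the direction is used once, in part 1, and the optimality of the step gives the contradiction in part 2.

## Summary

Hrouda proposed two feasible-direction methods for a finite system of continuously differentiable equations. For either method, an infinite run which enters a bounded level set has a stationary cluster point. We give a short self-contained proof of this result under the original hypotheses. The descent lemma and the construction of a limit direction are replaced by one first-order expansion, evaluated at a trial step whose length is about the square root of the distance to the cluster point.
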